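# A Tight Lower Bound for Pseudo-Co-Coercive Semi-Infinite Variational Inequalities with Multiple and Nonlinear Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the constraints of a semi-infinite variational inequality must be searched when the mapping $F$ is Lipschitz continuous and pseudo-co-coercive on the feasible set $X\subset\mathbb R^n$. A search is made at a point of a known convex body $Y\supset X$ and returns every violated constraint in full. For normalized data and $\varepsilon\le\min\{\varepsilon_0,n^{-16}\}$, where $\varepsilon_0$ is an absolute constant, an $\varepsilon$-solution requires $\Theta(n\ln(1/\varepsilon))$ searches in the worst case. The lower bound holds for randomized algorithms that know $F$, and one linear cut per search attains it. The same factor is unavoidable when individual constraint evaluations are counted. The bound fails under either of two stronger hypotheses. If $F$ is monotone on $X$, the index set is finite and an interior ball is known, then $\sqrt n$ searches suffice, up to logarithmic factors. If $F$ is pseudomonotone on all of $Y$ and the constraints are Lipschitz in an index of fixed dimension $m\ge2$, then a nearly feasible solution costs a bounded number of grid searches plus an additive polynomial term.

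**AMS subject classification:** 90C33, 90C34, 90C60

**Key words:** Cutting plane methods, Oracle complexity, Semi-infinite constraints, Variational inequalities

## 1. Introduction

Let $Y\subset\mathbb R^n$ be a known convex body and $T$ a compact index set. Let $h:\mathbb R^n\times T\to\mathbb R$ be continuous, and convex in its first argument. Put
$$X=\{x\in Y\mid h(x,t)\le0\text{ for all }t\in T\}.$$
Given $F:\mathbb R^n\to\mathbb R^n$, the semi-infinite variational inequality problem $SIVI(X,F)$ asks for $x^*\in X$ with
$$F(x^*)^T(y-x^*)\ge0\quad\text{for all }y\in X.$$

Fang, Wu and Sun [7], building on [9], gave an analytic center cutting plane method for this problem. Their complexity bound assumes that $F$ is Lipschitz continuous and pseudo-co-coercive on $X$. Each iteration solves the *lower-level problem* of maximizing $h(x,\cdot)$ over $T$. This is a global optimization problem, yet the method keeps only one linear inequality from it. The authors close by proposing nonlinear and multiple cuts.

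There is good reason to expect a gain from such cuts. Take a convex program with $N$ constraints and add all violated constraints in each round. Clarkson's argument [5] shows that $O(n)$ rounds suffice at every accuracy, and his sampling method has leading cost $O(nN)$. For linear programs, about $\sqrt n\ln(1/\varepsilon)$ passes over the constraints suffice with little storage [11].

Our main result is that no such gain is possible under the hypotheses of [7]. Let every lower-level problem, posed at a point of $Y$, return all violated constraints in full, and let $F$ be known. For $\varepsilon\le\min\{\varepsilon_0,n^{-16}\}$, every randomized algorithm still needs $\Omega(n\ln(1/\varepsilon))$ lower-level problems in the worst case (Theorem 8). One linear cut per problem achieves this order (Theorem 4).

The same conclusion holds for the total work. Let $h$ be Lipschitz in $t\in[0,1]^m$ with $m$ fixed, so that a grid search to tolerance $\delta$ takes about $N$ evaluations. If $F$ is pseudo-co-coercive on the $\delta$-feasible set, the worst-case number of evaluations is $\Theta(Nn\ln(1/\varepsilon))$.

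Two further theorems locate the cause. The lower bound fails when $F$ is monotone on $X$ and $T$ is finite (Theorem 9). For $m\ge2$ and large $N$, the whole factor $n\ln(1/\varepsilon)$ disappears when $F$ is pseudomonotone on all of $Y$ (Theorem 12). The difficulty therefore comes from having only generalized monotonicity, and having it only on the unknown feasible set.

The classical $\Omega(n\ln(1/\varepsilon))$ bounds [15] hide the objective or release one cut per call, so they do not apply here. In view of [5], no convex program with a known objective on $Y$ can give our bound. The closest lower bound we know is that of Carmon et al. [3] for the maximum of $N$ convex functions. We borrow their idea of hiding a chain among many constraints. Our new ingredient is a single mapping that is pseudo-co-coercive on exponentially many feasible sets, with different solutions on each.

On the algorithmic side, polynomial cutting plane methods are known under co-coercivity [13], monotonicity [14] and the Minty condition [1]. First-order methods for monotone semi-infinite problems appear in [19].

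Section 2 fixes the oracle models. Section 3 gives the single-cut method and Section 4 the matching lower bound. Sections 5 and 6 treat the two stronger hypotheses.

## 2. Preliminaries

Let $d$ bound the diameter of $Y$, and let $M$ bound $\|F\|$ on $Y$. These and the other numerical parameters are known to the algorithms. We assume the following throughout.

**INTERIOR ASSUMPTION:** The set $X$ contains a ball $B$ of radius $\rho>0$.

Write
$$H(x)=\max_{t\in T}h(x,t),\qquad X^\delta=\{x\in Y\mid H(x)\le\delta\},\qquad g(x)=\max_{y\in X}F(x)^T(x-y).$$

**DEFINITION 1** A $(\delta,\varepsilon)$-*solution* is a point $x\in X^\delta$ with $g(x)\le\varepsilon$. When $\delta=0$ it is an $\varepsilon$-*solution*.

**DEFINITION 2** The mapping $F$ is *pseudo-co-coercive* with modulus $\alpha>0$ on $C$ if, for all $x,y\in C$,
$$F(x)^T(y-x)\ge0\quad\text{implies}\quad F(y)^T(y-x)\ge\alpha\|F(x)-F(y)\|^2.$$
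It is *pseudomonotone* on $C$ if this holds with $\alpha=0$.

If $F$ is continuous and pseudomonotone on a convex body $C$, the variational inequality on $C$ has a solution $x^*$, and
$$F(y)^T(x^*-y)\le0\quad\text{for all }y\in C.\tag{1}$$

We use two models of access to the constraints. Arithmetic is not counted in either.

The **full oracle** receives $x\in Y$. It returns every $t$ with $h(x,t)>0$, together with the entire function $h(\cdot,t)$. One call thus supplies all multiple and nonlinear cuts that come from constraints violated at $x$.

An **evaluation** receives any $(x,t)\in\mathbb R^n\times T$. It returns $h(x,t)$ and a fixed subgradient in $x$. We use this model for *Lipschitz systems*, in which
$$T=[0,1]^m,\qquad |h(x,t)-h(x,t')|\le R\|t-t'\|_\infty .$$
For such a system, a uniform grid $T(\eta)$ of $\lceil R/\eta\rceil^m$ points satisfies
$$H(x)\le\max_{t\in T(\eta)}h(x,t)+\eta,\qquad |T(\eta)|\le2^m\max\{1,(R/\eta)^m\}.\tag{2}$$
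For $0<\delta\le R$ we put $N=(R/\delta)^m$. This is the order of the cost of one grid search.

A cut through the centroid of a convex body leaves at most the fraction $1-1/e<e^{-1/3}$ of its volume [10]. This gives the following fact.

**PROPOSITION 3** *Start from a convex body of diameter at most $d$. After more than $3n\ln(d/r)$ successive cuts through centroids, the remaining set contains no ball of radius $r$.*

## 3. Single linear cuts for finding a near-optimal solution

We use the cuts of [7], placed at centroids. Evaluating $g$ would require further lower-level problems, so we select the output from the stored cuts, in the spirit of the certificates of [14].

**Single-Cut Algorithm**

**step 0.** Set $\Omega=Y$ and $\tau=\min\{\varepsilon/2,\ \alpha\varepsilon^2/(4d^2),\ Md\}$. Let $k$ be the least positive integer with $k>3n\ln(kMd^2/(\tau\rho))$. Perform steps 1–3 for $j=1,\dots,k$.

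**step 1.** Let $x^j$ be the centroid of $\Omega$, and solve the lower-level problem at $x^j$.

**step 2.** (feasibility cut) If $h(x^j,t)>0$ for some $t$, take $a\in\partial_xh(x^j,t)$. Intersect $\Omega$ with $\{w\mid a^T(w-x^j)\le0\}$.

**step 3.** (optimality cut) Otherwise $x^j\in X$. If $F(x^j)=0$, output $x^j$ and stop. If not, intersect $\Omega$ with $\{w\mid F(x^j)^T(w-x^j)\le0\}$.

**step 4.** Using the final $\Omega$, output a feasible center $x^j$ with $\max_{y\in\Omega}F(x^j)^T(x^j-y)\le\tau$.

**THEOREM 4** *Let $F$ be continuous and pseudo-co-coercive with modulus $\alpha$ on $X$. The algorithm finds an $\varepsilon$-solution with at most*
$$k=O\big(n\ln(2nMd^2/(\tau\rho))\big)$$
*lower-level problems. For a Lipschitz system, if the hypotheses on $F$ hold on $X^\delta$, a $(\delta,\varepsilon)$-solution can be found with $2^mNk$ evaluations.*

**Proof.** Let $x^*$ be a solution. By (1), every cut retains $x^*$.

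Suppose that step 4 finds no center. Then each feasible $x^j$ has a point $y^j\in\Omega$ with $F(x^j)^T(x^j-y^j)>\tau$. Let $\bar y$ be the average of these points, or $x^*$ if no center is feasible. Every optimality cut has slack at least $\tau/k$ at $\bar y$. With $\gamma=\tau/(kMd)$, the ball $(1-\gamma)\bar y+\gamma B$ therefore satisfies all optimality cuts. By convexity it also lies in $Y$ and satisfies all feasibility cuts. This contradicts Proposition 3.

Hence the output $x$ satisfies $F(x)^T(x-x^*)\le\tau$. Since $F(x^*)^T(x-x^*)\ge0$, Definition 2 gives $\|F(x)-F(x^*)\|^2\le\tau/\alpha$. For $y\in X$,
$$F(x)^T(x-y)\le\tau+(F(x)-F(x^*))^T(x^*-y)\le\tau+d\sqrt{\tau/\alpha}\le\varepsilon .$$

For the second claim, run the algorithm with $T(\delta)$ in place of $T$. By (2), the resulting feasible set lies between $X$ and $X^\delta$. $\square$

## 4. A matching lower bound for multiple and nonlinear cuts

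Fix $n\ge2$ and an integer $J\ge1$. Put
$$K=\lfloor n/2\rfloor J,\qquad \Gamma=n\,2^{16J+18}.$$
A *word* is a string of at most $K$ signs $\pm1$. For $s\in\{\pm1\}^K$, let $s|k$ be its prefix of length $k$.

The word $s$ will be the hidden part of an instance. Its $k$th constraint reveals $s_k$, but can be violated only at points that already identify $s|(k-1)$. We first construct the affine functions that make this possible.

**LEMMA 5** *There are a polytope $Y\subset[-1,1]^n$, a ball $B\subset Y$ of radius $1/4$, affine functions $D_v$ $(|v|\le K)$ and $u_v$ $(|v|<K)$, and points $x_s\in Y$ $(s\in\{\pm1\}^K)$ with the following properties.*

*(i) $D_v\ge0$ on $Y$ and $D_v\ge1$ on $B$. For distinct words of equal length, $D_v+D_{v'}\ge2$ on $Y$.*

*(ii) $|u_v|\le1+D_v/2$ on $Y$.*

*(iii) $D_{s|k}(x_s)\le1/32$ for $0\le k\le K$, and $s_k\,u_{s|(k-1)}(x_s)\ge3/4$ for $1\le k\le K$.*

*(iv) $D_v\le\Gamma$ on $Y$, and the gradients of $D_v$ and $u_v$ have norm at most $\Gamma$.*

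**Proof.** We begin in the plane. Let $\kappa=2^{-8}$. For a sign string $\sigma$ of length $j\le J$, put $c_\sigma=\sum_{i=1}^j\sigma_i\kappa^i$. Let $Y_0$ be the polygon with vertices $(y,y^2)$, where $y=\pm1$ or $y=c_{\sigma'}$ with $|\sigma'|=J$. A vertex of the second kind *extends* $\sigma$ if $\sigma$ is a prefix of $\sigma'$. Define the affine functions
$$u_\sigma(y,z)=\frac{y-c_\sigma}{\kappa^{j+1}},\qquad f_\sigma(y,z)=\frac{z-2c_\sigma y+c_\sigma^2}{\kappa^{2j+2}}-\omega_j,$$
where $\omega_j=(1-2\kappa)^2$ for $j<J$ and $\omega_J=0$. At every vertex, $f_\sigma=u_\sigma^2-\omega_j$.

Consider a vertex that extends $\sigma$. If $j<J$, then $u_\sigma$ is within $2\kappa$ of the next sign $\sigma'_{j+1}$, so $0\le f_\sigma\le8\kappa=1/32$. If $j=J$, then $f_\sigma=0$.

At any other vertex, $|y-c_\sigma|\ge\kappa^j/2$. This is clear for $y=\pm1$. If the strings first differ at position $i\le j$, the distance is at least $2\kappa^i-2\kappa^{i+1}/(1-\kappa)\ge\kappa^j$. Thus $f_\sigma\ge2$ at these vertices.

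Affine inequalities need only be checked at vertices. Using $|u|\le(1+u^2)/2$, we obtain on $Y_0$
$$f_\sigma\ge0,\qquad |u_\sigma|\le1+f_\sigma/2,\qquad f_\sigma+f_{\tilde\sigma}\ge2\quad(\sigma\ne\tilde\sigma,\ |\sigma|=|\tilde\sigma|).\tag{3}$$
The polygon contains the triangle with vertices $(\pm1,1)$ and $(0,1/10)$. It therefore contains the disc of radius $1/4$ about $(0,2/3)$. On this disc $z-2c_\sigma y\ge1/3$, so $f_\sigma\ge1$.

Now let $p=\lfloor n/2\rfloor$ and $Y=Y_0^p\times[-1,1]^{n-2p}$, with planar blocks $x^1,\dots,x^p$. Center $B$ at the point whose blocks are all $(0,2/3)$ and whose remaining coordinate, if any, is zero.

Split a word $v$ into complete pieces $\sigma^1,\dots,\sigma^i$ of length $J$ and a last, possibly empty, piece $\sigma^{i+1}$ of length less than $J$. Set
$$D_v(x)=\sum_{l=1}^{i+1}f_{\sigma^l}(x^l),\qquad u_v(x)=u_{\sigma^{i+1}}(x^{i+1}).$$
When $|v|=K$, omit the last summand. Let $x_s$ have as its blocks the vertices named by the pieces of $s$.

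Properties (i) and (ii) follow from (3) and the estimate on the disc. The complete pieces of a prefix of $s$ contribute exactly zero at $x_s$, which gives (iii). The values of $f_\sigma$ on $Y_0$ and the gradient norms of $f_\sigma$ and $u_\sigma$ are at most $4\kappa^{-2J-2}=\Gamma/n$. This gives (iv). $\square$

For $1\le k\le K$ define
$$\varphi_{s,k}=\tfrac34-s_k\,u_{s|(k-1)}-4D_{s|(k-1)} .$$
This function depends only on $s|k$. By (ii),
$$\varphi_{s,k}\le\tfrac74-\tfrac72D_{s|(k-1)}\quad\text{on }Y.\tag{4}$$
Put
$$X_s=\{x\in Y\mid\varphi_{s,k}(x)\le0\text{ for all }k\},\qquad X_s^+=\{x\in Y\mid\varphi_{s,k}(x)\le\tfrac14\text{ for all }k\}.$$
By (i) and (4), all constraints hold strictly on $B$. By (iii), $x_s\in X_s$. The definition of $\varphi_{s,k}$ also shows that
$$x\in X_s^+\ \text{ and }\ D_{s|(k-1)}(x)\le\tfrac1{16}\quad\text{imply}\quad s_k\,u_{s|(k-1)}(x)\ge\tfrac14.\tag{5}$$

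We next build one mapping that serves all these sets. It will use the sign $s_k$ only where (5) allows that sign to be read from the point itself.

**LEMMA 6** *There is a 1-Lipschitz mapping $F:\mathbb R^n\to\mathbb R^n$ with $\|F\|\le1$ such that, for every $s$:*

*(a) $F$ is pseudo-co-coercive with modulus 1 on $X_s^+$;*

*(b) if $x\in X_s^+$ and $F(x)^T(x-x_s)<n^{-8}2^{-68J-95}$, then $D_s(x)<1$.*

**Proof.** Set
$$\theta=\tfrac1{32},\qquad\mu=\frac{\theta^2}{K+1},\qquad\Lambda=2(K+1)\Gamma^2,\qquad\lambda=\frac{\mu}{2\Lambda^2}.$$
Fix $s$. For $k=0,\dots,K$, let
$$\Phi_k(x)=\sum_{i=0}^k\big(\max\{D_{s|i}(x)-\theta,\,0\}\big)^2-(K+1-k)\mu .$$
Define $\Phi_a$ for real $a\in[0,K]$ by linear interpolation.

Each $\Phi_a$ is convex, with a $\Lambda$-Lipschitz gradient on $\mathbb R^n$. For $a\ge b$, we have on $Y$
$$\Phi_a\ge\Phi_b+\mu(a-b),\qquad\|\nabla\Phi_a\|\le\Lambda,\qquad\|\nabla\Phi_a-\nabla\Phi_b\|\le\frac{\Lambda(a-b)}{K+1}.\tag{6}$$
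Let $a_s(x)$ be the least $a$ with $\Phi_a(x)\ge0$, or $K$ if there is none. For $x\in Y$, define
$$F_s(x)=\lambda\,(\nabla\Phi_a)(x)\quad\text{with }a=a_s(x).$$
For this value of $a$, we have $\Phi_a(x)\ge0$ if $a<K$, and $\Phi_a(x)\le0$ if $a>0$. Also $\|F_s\|\le\lambda\Lambda\le1/(2\Lambda)$.

*Lipschitz continuity of $F_s$.* Let $x,y\in Y$, $a=a_s(x)$ and $b=a_s(y)$. If $b<a$, then $\Phi_b(y)\ge0\ge\Phi_a(x)$, and (6) gives
$$\Phi_b(y)-\Phi_b(x)\ge\mu(a-b).\tag{7}$$
By symmetry, $|a-b|\le\Lambda\|x-y\|/\mu$ in all cases. Hence
$$\|F_s(x)-F_s(y)\|\le\lambda(\Lambda+\Lambda^2/\mu)\|x-y\|\le\|x-y\|.$$

*Pseudo-co-coercivity of $F_s$.* Suppose that $F_s(x)^T(y-x)\ge0$. Convexity gives $\Phi_a(y)\ge\Phi_a(x)$. It follows that $b\le a$, and that (7) holds even when $b=a$.

Let $r=\|\nabla\Phi_b(x)-\nabla\Phi_b(y)\|$. A convex function with a $\Lambda$-Lipschitz gradient satisfies [16, Theorem 2.1.5]
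$$\Phi_b(x)\ge\Phi_b(y)+\nabla\Phi_b(y)^T(x-y)+\frac{r^2}{2\Lambda}.$$
Combining this with (7) and then (6), we get
$$F_s(y)^T(y-x)\ge\lambda\Big(\mu(a-b)+\frac{r^2}{2\Lambda}\Big)\ge\lambda^2\big(2\Lambda^2(a-b)+2r^2\big)\ge\|F_s(x)-F_s(y)\|^2 .$$

*Joining the mappings.* We claim that
$$\|F_s(x)-F_{s'}(y)\|\le\|x-y\|\quad\text{for all }x\in X_s^+,\ y\in X_{s'}^+.\tag{8}$$
We may assume $s\ne s'$. Let $v$ be their longest common prefix, of length $k<K$. The functions $\Phi_a$ with $a\le k$ are the same for both words.

If $a_s(x)\le k$, then $F_s(x)=F_{s'}(x)$, and (8) follows from the Lipschitz continuity of $F_{s'}$ on $Y$. The case $a_{s'}(y)\le k$ is symmetric.

In the remaining case, $\Phi_k(x)<0$ and $\Phi_k(y)<0$. Thus $D_v<2\theta=1/16$ at both points. Since $s_{k+1}=-s'_{k+1}$, (5) gives $|u_v(x)-u_v(y)|\ge1/2$. Consequently
$$\|x-y\|\ge\frac1{2\Gamma}\ge\frac1\Lambda\ge\|F_s(x)-F_{s'}(y)\|,$$
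which proves (8).

By (8), the rule $F=F_s$ on $X_s^+$ defines a 1-Lipschitz mapping on $\bigcup_sX_s^+$. Extend it to $\mathbb R^n$ by Kirszbraun's theorem, and project its values onto the unit ball. The result satisfies (a).

*The gap.* Let $x\in X_s^+$ and $a=a_s(x)$. By Lemma 5(iii), $\Phi_a(x_s)\le-\mu$. If $a<K$, convexity gives
$$F(x)^T(x-x_s)\ge\lambda\mu=2^{-23}(K+1)^{-4}\Gamma^{-4}\ge n^{-8}2^{-68J-95},$$
where we used $K+1\le n2^J$. Under the hypothesis of (b), therefore, $a=K$. Then $\Phi_K(x)\le0$, so $D_s(x)\le2\theta<1$. $\square$

By Lemma 5(i), a point of $Y$ satisfies $D_v<1$ for at most one word $v$ of each length. An accurate solution thus identifies $s$. The following game measures the cost of doing so.

Let $Z$ be a finite set of *sites*. Choose $s\in\{\pm1\}^K$ and $t_1,\dots,t_K\in Z$ independently and uniformly. A *probe* is a pair $(x,t)\in Y\times Z$. It *hits* level $k$ if $D_{s|(k-1)}(x)<1$ and $t=t_k$. After each probe, the player is told $s|k$ and $t_1,\dots,t_k$, where $k$ is the highest level hit so far. The player wins by naming $s$.

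**LEMMA 7** *With at most $K|Z|/100$ probes, a randomized player wins with probability at most $2^{-K/2}$.*

**Proof.** It suffices to treat a deterministic player who makes at most $Q\le K|Z|/100$ probes. Call a probe *advancing* if it raises the highest level hit. For a winning instance with $r$ advancing probes, record:

- the positions of these probes in the run;
- the $r$ levels they reach, and the signs of $s$ at these levels;
- the sites of the other $K-r$ levels.

This record lets us replay the run. When an advancing probe $(x,t)$ reaches level $k$, the prefix $s|(k-1)$ is the unique word of its length with $D_v(x)<1$, and $t_k=t$. The rest of the answer is in the record or is already known. At the end, the player names $s$. Hence the record determines the instance.

The winning probability is therefore at most
$$2^{-K}\sum_r\binom Qr\binom Kr\Big(\frac2{|Z|}\Big)^r\le2^{-K}\sum_r\frac{(K^2/50)^r}{(r!)^2}\le2^{-K}e^{2K/\sqrt{50}}\le2^{-K/2}.\qquad\square$$

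We can now state the main result.

**THEOREM 8** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $n\ge2$ and $0<\varepsilon\le\min\{\varepsilon_0,n^{-16}\}$. There are a polytope $Y\subset[-1,1]^n$, a ball $B\subset Y$ of radius $1/4$, and a 1-Lipschitz mapping $F$ with $\|F\|\le1$ for which (a) and (b) hold. In each part, the algorithm may be randomized, knows $Y$, $B$ and $F$, and must succeed with probability at least $2/3$ on every instance of the stated class.*

*(a) Consider systems of at most $n\ln(1/\varepsilon)$ linear constraints such that $B\subset X$ and $F$ is pseudo-co-coercive with modulus 1 on $X$. On some instance, finding an $\varepsilon$-solution takes at least*
$$c\,n\ln(1/\varepsilon)$$
*calls of the full oracle in expectation.*

*(b) Let $m\ge1$ and $0<\delta\le R$. Consider Lipschitz systems such that $B\subset X$ and $F$ is pseudo-co-coercive with modulus 1 on $X^\delta$. On some instance, finding a $(\delta,\varepsilon)$-solution takes at least*
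$$c\,25^{-m}N\,n\ln(1/\varepsilon)$$
*evaluations in expectation.*

*The Single-Cut Algorithm attains both bounds up to a constant factor, which in (b) depends only on $m$.*

**Proof.** Take $\varepsilon_0=2^{-1600}$ and $J=\lfloor\log_2(1/\varepsilon)/400\rfloor$. Then $4\le K\le n\ln(1/\varepsilon)$ and $K=\Omega(n\ln(1/\varepsilon))$. Also $n^{-8}\ge\sqrt\varepsilon$ and $2^{-68J-95}>\sqrt\varepsilon$.

Use $Y$, $B$ and $F$ from Lemmas 5 and 6. By Lemma 6(b), a point of $X_s^+$ whose gap over $X_s$ is at most $\varepsilon$ determines $s$. We show that in each model one probe simulates one oracle call.

For (a), let $T=\{1,\dots,K\}$ and $h(x,k)=\varphi_{s,k}(x)$, and use a single site. By (4), every constraint violated at $x\in Y$ belongs to a level hit by the probe at $x$. The disclosed prefix therefore determines the answer of the full oracle.

For (b), let $Z\subset[0,1]^m$ be the grid of spacing $25\delta/R$ that contains the origin. Then $|Z|\ge25^{-m}N$. Define
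$$h(x,t)=\max\Big\{4\delta\big(5\Gamma\operatorname{dist}(x,Y)-1\big),\ \max_k\big(4\delta\varphi_{s,k}(x)-R\|t-t_k\|_\infty\big)\Big\}.$$
This is a Lipschitz system with $X=X_s$ and $X^\delta=X_s^+$. Let evaluations return the subgradient of least norm.

To simulate an evaluation at $(x,t)$, probe with the projection $\bar x$ of $x$ onto $Y$ and a site nearest to $t$ in the maximum norm. If level $k$ is not hit, then either $D_{s|(k-1)}(\bar x)\ge1$ or $R\|t-t_k\|_\infty\ge25\delta/2$. In both cases (4) gives
$$4\delta\varphi_{s,k}(\bar x)-R\|t-t_k\|_\infty<-4\delta .$$
Since $\varphi_{s,k}$ is $5\Gamma$-Lipschitz, the term of level $k$ is strictly smaller at $(x,t)$ than the first term of $h$. The value and subdifferential of $h$ thus depend only on disclosed levels.

Suppose, in either model, that the expected number of calls is at most $K|Z|/300$ on every instance. Stop the algorithm when it would exceed $K|Z|/100$ calls. By Markov's inequality, the resulting player wins with probability at least $1/3$. Lemma 7 allows at most $1/4$, a contradiction.

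The last assertion is Theorem 4 with $M=\alpha=1$, $\rho=1/4$ and $d=2\sqrt n$. $\square$

The lower bounds also apply to the larger classes of pseudomonotone plus and pseudomonotone mappings considered in [7].

## 5. Mappings that are monotone on the feasible set

Recall that $F$ is monotone on $X$ if $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in X$. For such mappings multiple cuts do help, even though nothing is assumed outside $X$. We combine path following for monotone operators [17] with the entropic barrier $b$ of $Y$.

The function $b$ is a self-concordant barrier with parameter $n$ [2, 4]. For each $x\in\operatorname{int}Y$ there is a log-concave probability measure $\nu_x$ on $Y$ with mean $x$ and covariance $\nabla^2b(x)^{-1}$. Write $\|w\|_x^2=w^T\nabla^2b(x)w$. The open unit ball of this norm about $x$ lies in $\operatorname{int}Y$. For $y\in\operatorname{int}Y$ and $r=\|y-x\|_x$, we have [16, Chapter 4]
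$$(\nabla b(y)-\nabla b(x))^T(y-x)\ge\frac{r^2}{1+r},\qquad|\nabla b(x)^T(y-x)|\le\sqrt n\,r,\qquad\nabla b(x)^T(y-x)\le n.\tag{9}$$

**THEOREM 9** *Let $T$ be finite and let the ball $B$ be known. Let $F$ be known, and continuous and monotone on $X$. Put $\ell=\ln(2+n+d/\rho+Md/\varepsilon)$. With probability at least $2/3$, an $\varepsilon$-solution can be found with*
$$O\big(\sqrt n\,\ell\,\ln(2|T|n\ell)\big)$$
*calls of the full oracle.*

**Proof.** For a continuous monotone mapping $A$ on $X$, let $x[A]$ solve the variational inequality for $A+\nabla b$ on $X\cap\operatorname{int}Y$. This point exists because the sum of $A$, $\partial b$ and the normal cone of $X$ is maximal monotone with bounded domain, hence surjective [18]. It is unique by (9).

Let $\hat x$ be the center of $B$. Start with the constant mapping $A=-\nabla b(\hat x)$. Then $x[A]=\hat x$, and $\|A\|\le n/\rho$ by (9). Change $A$ in three stages:

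1. Multiply $A$ repeatedly by $1-1/(10\sqrt n)$ until its norm is at most $1/(20d)$.
2. Replace it by $F/(20Md)$.
3. Multiply it repeatedly by $1+1/(10\sqrt n)$ until it equals $\beta F$ with $\beta\ge n/\varepsilon$.

There are $O(\sqrt n\,\ell)$ changes. By (9), the last point has gap at most $n/\beta\le\varepsilon$.

Let $x,x'$ be consecutive points, and let $r=\|x'-x\|_x$. If the change is multiplication by $q$, the two variational inequalities and monotonicity give $(\nabla b(x')-q\nabla b(x))^T(x'-x)\le0$. Then (9) yields $r^2/(1+r)\le r/10$. The same inequality holds in stage 2, because both mappings have norm at most $1/(20d)$ and $\|x'-x\|\le dr$. Hence $x'$ lies in $E=\{y\mid\|y-x\|_x\le1/4\}$.

A constraint violated at $y\in E$ is violated on a half-space containing $y$. A log-concave random variable of variance 1 has density at most 1, and exceeds its mean with probability at least $1/e$ [12]. The half-space therefore has $\nu_x$-measure at least $1/e-1/4>1/10$.

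Call the full oracle at $O(\ln(2|T|n\ell))$ independent samples from $\nu_x$. With probability at least $2/3$, at every step of the path these calls return all constraints that are violated somewhere in $E$. Then $X\cap E$ is known, and $x'$ is the unique solution of the next variational inequality restricted to $X\cap E$. $\square$

For data of the size in Theorem 8(a), and $\varepsilon$ an inverse power of $n$, this is $O(\sqrt n\ln^2n)$ calls. Pseudo-co-coercive mappings require $\Omega(n\ln n)$.

## 6. Mappings that are pseudomonotone beyond the feasible set

In this section $F$ is pseudomonotone and $L$-Lipschitz on all of $Y$, and is accessed by evaluation. The constraints form a Lipschitz system with $m\ge2$. Constants denoted by $C_m$ depend only on $m$.

As observed in [7], inequality (1) is linear in $x^*$. We can therefore average solutions of different relaxations, and averaging reduces constraint violations. We first solve (1) approximately. As in [1], we obtain strict cuts by evaluating $F$ near the center.

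A *separation oracle* for a set $C$ accepts the points of $C$. At any other point it returns a closed half-space that contains $C$ and excludes that point.

**LEMMA 10** *Let $C\subset Y$ be a convex body that contains $B$ and has a separation oracle. Put $G=M+Ld$ and let $0<\tau\le Gd$. A deterministic procedure finds an accepted point $x$ with*
$$F(y)^T(x-y)\le\tau\quad\text{for all }y\in P,$$
*where $P$ is the intersection of $Y$ with the returned half-spaces. It uses at most $Q=O(n^2\ln^2(2Gd^2/(\tau\rho)))$ oracle calls and at most $Q$ evaluations of $F$.*

**Proof.** Set
$$r=\frac{\tau\rho}{2Gd},\qquad\omega=\frac r{4d},\qquad\gamma=\frac{\omega r}4,\qquad q=\Big\lfloor3n\ln\frac{d^2}{\gamma\rho}\Big\rfloor+1 .$$
We run two nested centroid methods. In both, a rejected center is cut parallel to the returned half-space.

The inner method tests an accepted point $x$. It starts from $\{w\in Y\mid\|w-x\|\le r/2\}$. At an accepted center $x'$, it approves $x$ if $F(x')=0$. Otherwise it puts $a=F(x')/\|F(x')\|$. If $a^T(x-x')\ge\gamma$, it returns $a$. If not, it cuts by $a^T(w-x')\le0$. After $q$ cuts it approves $x$.

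Suppose that $F(y_0)^T(x-y_0)>\tau$ for some $y_0\in C$. We show that $x$ is not approved. The ball
$$A=(1-r/\rho)y_0+(r/\rho)B\subset C$$
has radius $r$. Call its center $y$. The expression $F(y')^T(x'-y')$ is $G$-Lipschitz in $y'$ and $M$-Lipschitz in $x'$. It is therefore positive for every $y'\in A$ and every accepted inner center $x'$.

By pseudomonotonicity, $F(x')^T(x'-y')>0$ as well, so $F(x')\ne0$. Taking $y'=y+ra$ gives $a^T(x-y)>r/2$.

The ball of radius $\gamma$ about $x+\omega(y-x)$ lies in $(1-\omega)x+\omega A$. It thus lies in $C$ and in the starting set. Whenever an accepted center produces a cut, the points $w$ of this ball satisfy
$$a^T(w-x')<\gamma-\omega r/2+\gamma=0.$$
The ball survives all cuts. By Proposition 3, the test returns a vector before completing $q$ cuts.

The outer method starts from $Y$ and tests each accepted center $x$. It outputs $x$ if $x$ is approved, and otherwise cuts by $a^T(w-x)\le0$. Let $x^*$ solve the variational inequality on $C$. By (1), each returned vector satisfies $a^T(x^*-x)\le-\gamma$. So the ball $(1-\gamma/d)x^*+(\gamma/d)B$ survives all outer cuts, and a point is approved within $q$ steps. We may take $Q=q(q+1)$.

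This proves the inequality on $C$. All oracle answers in the run are also correct for $P$, so the same argument proves it on $P$. $\square$

The next lemma uses Clarkson's sampling idea [5], with a count of violated constraints in the manner of [8].

**LEMMA 11** *Let $a>0$, and let $\tau$ and $Q$ be as in Lemma 10. A randomized procedure always returns a point $z\in Y$ and a set $P$, obtained by intersecting $Y$ with finitely many half-spaces, such that*
$$H(z)\le2a,\qquad X^a\subset P,\qquad F(y)^T(z-y)\le\tau\ \text{ for all }y\in P.$$
*It uses at most $2Q^2$ evaluations of $F$ and, in expectation, at most $C_m((R/a)^m+Q^6)$ evaluations of $h$.*

**Proof.** Put $I=\lceil\log_2Q\rceil$ and
$$\eta_i=\frac a8\Big(\frac32\Big)^i\quad(0\le i<I),\qquad\eta_I=2^{I-1}a,\qquad U=\bigcup_{i<I}T(\eta_i).$$
For $W\subset U$ we define a procedure $\mathrm{Solve}(i,W)$.

If $i=I$, we call the execution a *leaf*. Form $S\subset U$ by including each index independently with probability $Q^{-2}$. Return the point given by Lemma 10 for
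$$\{x\in Y\mid h(x,t)\le a\text{ for all }t\in W\cup S\cup T(\eta_I)\}.$$
The separation oracle scans these indices in a fixed order and linearizes the first violated constraint.

If $i<I$, compute
$$u=\mathrm{Solve}(i+1,W),\qquad V=\{t\in T(\eta_i)\mid h(u,t)>a\},\qquad v=\mathrm{Solve}(i+1,W\cup V),$$
and return $(u+v)/2$.

Let $z=\mathrm{Solve}(0,\emptyset)$, and let $P$ be the intersection of the sets supplied by Lemma 10 at the leaves. Each linearization is valid on $X^a$, so $X^a\subset P$. The inequality for $F$ holds because $z$ is the average of the leaf outputs.

Define $e_I=\eta_I$ and $e_i=e_{i+1}/2+\eta_i$. We claim that the output of $\mathrm{Solve}(i,W)$ satisfies $h(\cdot,t)\le a$ on $W$, and $H\le a+e_i$. At a leaf this follows from (2). For $i<I$ and $t\in T(\eta_i)$, one of $h(u,t)$ and $h(v,t)$ is at most $a$, and the other is at most $a+e_{i+1}$. Convexity and (2) complete the induction. Since $e_0=\sum_{i=0}^I2^{-i}\eta_i\le a$, we have $H(z)\le2a$.

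It remains to count evaluations. Fix a leaf and condition on $W$. Call $t\in U$ *pivotal* if the runs with samples $S\cup\{t\}$ and $S\setminus\{t\}$ receive different oracle answers. This event is independent of whether $t\in S$.

A pivotal index in $S$ must be reported during the run, so there are at most $Q$ such indices. The expected number of all pivotal indices is therefore at most $Q^3$. The leaf output $x$ is an accepted point, so every $t\in U$ with $h(x,t)>a$ is pivotal.

By convexity, every index that enters a set $W$ is violated by some leaf output. There are fewer than $2Q$ leaves, so the union of all sets $W$ has expected size at most $2Q^4$. The leaves make at most $2Q^2$ separation calls in total. In expectation, these calls spend at most $4Q^6$ evaluations on the sets $W$ and $2|U|$ on the samples.

The remaining evaluations number at most
$$2^IQ\,|T(\eta_I)|+\sum_{i<I}2^i|T(\eta_i)|.$$
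Because $m\ge2$, we have $Q2^{I(1-m)}\le1$ and $2(2/3)^m\le8/9$. By (2), the displayed quantity is at most $C_m((R/a)^m+Q^2)$. It also bounds $|U|$. $\square$

Passing directly from the dual inequality to the gap $g$ would lose a square root in accuracy. We avoid this loss by repeatedly contracting the domain, a device used for convex minimization in [6].

**THEOREM 12** *Let the constraints form a Lipschitz system with $m\ge2$, and let $F$ be pseudomonotone and $L$-Lipschitz on $Y$. Put $\ell=\ln(2+d/\rho+(Md+Ld^2)/\varepsilon)$. A randomized algorithm always returns a $(\delta,\varepsilon)$-solution. It uses $O(n^4\ell^5)$ evaluations of $F$ and, in expectation, at most*
$$C_m\big(N+n^{12}\ell^{13}\big)$$
*evaluations of $h$.*

**Proof.** Choose a positive integer $p=O(\ell)$ with $2^{1-p}Ld^2\le\varepsilon/2$. Set
$$\tau=\min\{\varepsilon/(2p),\,Gd\},\qquad a_j=\frac\delta4\Big(\frac32\Big)^{j-1},\qquad Y_1=Y,\qquad F_1=F.$$
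For $j=1,\dots,p$, apply Lemma 11 with $Y_j,F_j,a_j$ in place of $Y,F,a$, obtaining $z_j$ and $P_j$. Then define
$$F_{j+1}(y)=F_j\Big(\frac{z_j+y}2\Big),\qquad Y_{j+1}=\Big\{y\in Y\ \Big|\ \frac{z_j+y}2\in P_j\Big\}.$$

On $Y$, the mapping $F_j$ is pseudomonotone, bounded by $M$, and $2^{1-j}L$-Lipschitz. Also $X\subset Y_j$ for every $j$. Indeed, if $w\in X\subset Y_j$, then $(z_j+w)/2$ lies in $Y_j$ and has $H\le a_j$. It thus lies in $P_j$, and $w\in Y_{j+1}$. So each application of the lemma is legitimate.

Put $x_p=z_p$ and $x_j=(z_j+x_{j+1})/2$ for $j<p$. The output is $x_1$.

Backward induction shows that $x_j\in P_j\subset Y_j$ for $j<p$. It also gives
$$H(x_j)\le a_j+2a_{j+1}=4a_j,$$
starting from $H(x_p)\le2a_p$. Hence $x_1\in X^\delta$.

By construction, $F_j(x_j)=F(x_1)$ for all $j$. For $j<p$ we have $x_j-x_{j+1}=z_j-x_j$, so
$$F(x_1)^T(x_j-x_{j+1})=F_j(x_j)^T(z_j-x_j)\le\tau .$$
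For $w\in X\subset P_p$,
$$F(x_1)^T(x_p-w)\le F_p(w)^T(z_p-w)+2^{1-p}Ld^2\le\tau+\varepsilon/2 .$$
Adding these inequalities gives $g(x_1)\le\varepsilon$.

Finally, $Q=O(n^2\ell^2)$ and $\sum_j(R/a_j)^m\le C_mN$. The stated counts follow from Lemma 11. $\square$

## 7. Final remarks

For mappings that are pseudo-co-coercive on the feasible set, and at the accuracies covered by Theorem 8, multiple and nonlinear cuts can reduce the worst-case number of lower-level problems by at most a constant factor. This does not exclude practical savings on particular instances. Theorems 9 and 12 give two hypotheses under which larger savings are guaranteed.

All our bounds count oracle calls and not arithmetic, and we have not tried to reduce the additive term in Theorem 12. We do not know whether that theorem holds for $m=1$. We also leave open whether the $\sqrt n$ dependence of Theorem 9 can be achieved for mappings that are pseudomonotone on all of $Y$.
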